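# A World for Every Learner: A Short Proof of Kelly and Glymour's Theorem

Claude

*Autonomous unpublished manuscript*

Kelly and Glymour showed that there is a problem on which some learner converges to the whole truth at once, although no computable learner converges to it even one sentence at a time. Their proof reduces a $\Pi_2$-complete set to a learning problem. This paper gives a direct proof. One recursive clause defines, for each learner, a world in which a fixed hypothesis is true just in case that learner eventually stops accepting it. The only fact needed about computation is that there are countably many programs.

## 1. Introduction: Convergent Realism and Computable Inquiry

> Do not block the way of inquiry. (Peirce 1931, §135)

A convergent realist may hope that inquiry will some day have answered every question. More modestly, she may hope that each question will some day be answered. Kelly and Glymour (1989) call these ideals *EA* and *AE* convergence. Their Theorem 1 says that modesty does not make up for computability: on some problem, an unrestricted learner attains the first ideal while every computable learner misses the second.

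Their argument starts from the $\Pi_2$-completeness of the set of indices of total functions, and from Gold's (1965) characterization of the limiting recursive sets. One program turns indices into evidence. A second searches for proofs from a learner's conjectures, and so turns a successful learner into an impossible limiting decision procedure. The proof below needs neither of these results and neither program. It keeps Kelly and Glymour's vocabulary, their sentence $\exists x\forall y\,Rxy$, and their device of labelling a world by the number of things with property $P$. But the $n$th world now records the conjectures that the $n$th learner makes about that very world.

The underlying ideas are old. Building evidence from a learner's own responses goes back to Putnam (1963) and Gold (1967), and Kelly and Glymour do it for this same sentence in their Proposition 12, to obtain a problem that no learner solves. Osherson, Stob and Weinstein (1986) defeat any countable class of language learners by combining labels, Gold's unlearnability theorem and a cardinality argument, and Martin and Osherson (1998) give a first-order analogue. (I cite these two books from memory.) For the learning of isomorphism types, Fokina, Kötzing and San Mauro (2019) diagonalize against each program with a pair of structures built in stages, and Bazhenov and San Mauro (2021) defeat all programs with a single pair, by an arithmetical reduction.

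What is offered here is a shorter route to the theorem. It uses one structure per learner and no prior unlearnability result, and the learner's failure is read directly from the definition of the structure.

## 2. Learners and Criteria of Convergence

The framework is Kelly and Glymour's. Fix a first-order vocabulary, with variables $x_0,x_1,\ldots$. A *basic formula* is an atom or a negated atom. An *environment for* a countable structure $S$ is an $\omega$-sequence that lists exactly the basic formulas satisfied in $S$ by some one assignment of the variables onto the domain. Write $e_m$ for the first $m$ entries of an environment $e$, and $SEQ$ for the set of finite sequences of basic formulas.

A *language* $L$ is a recursive set of sentences. It restricts the hypotheses, not the evidence. A *learner* $f$ assigns to each $\sigma\in SEQ$ a recursively axiomatizable set $f(\sigma)\subseteq L$. It is *effective* if some program computes, from $\sigma$, an index for enumerating $f(\sigma)$. There are thus only countably many effective learners.

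DEFINITION 1. Let $e$ be an environment for $S$. Say that $f$ is *right about* $t$ *at* $m$ when
$$f(e_m)\models t \iff S\models t.$$
Then $f$ *EA converges* on $e$ if, for all sufficiently large $m$, it is right about every $t\in L$. It *AE converges* on $e$ if, for each $t\in L$, it is right about $t$ for all sufficiently large $m$.

DEFINITION 2. A learner *EA (AE) identifies* a collection $K$ of structures with respect to $L$ if it EA (AE) converges on every environment for every member of $K$. The class $[EA]$ consists of the pairs $\langle K,L\rangle$ for which some learner EA identifies $K$ with respect to $L$, and $[AE]$ is defined likewise. Requiring an effective learner gives $[EAe]$ and $[AEe]$.

## 3. A Separation of Identification Criteria

Let the vocabulary consist of a unary predicate $P$, a binary predicate $R$, and identity. Put
$$s=\exists x\forall y\,Rxy,\qquad L=\{s\}.$$

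THEOREM 1. For any learners $f_0,f_1,\ldots$ there is a collection $K$ of structures that, with respect to $L$, is EA identified by some learner and AE identified by no $f_n$. In particular, if the $f_n$ are all the effective learners, then
$$\langle K,L\rangle\in[EA]-[AEe].$$

The idea is to make $s$ say, in the $n$th world, "from some stage on, $f_n$ does not accept me." Then $f_n$ cannot settle on the right answer. But the same world contains exactly $n$ things with property $P$, so another learner can find out which world it is in by counting.

*Proof.* Fix $n$. We define a structure $S_n$ with domain $\mathbb N$, together with evidence about it under the assignment $x_i\mapsto i$. Let $P$ hold of exactly the numbers less than $n$.

The relation $R$ and the finite sequences $\sigma_0,\sigma_1,\ldots$ are defined by recursion on $b$. Let $\sigma_0$ be empty. Given $\sigma_b$, stipulate for every $a\in\mathbb N$ that

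$$Rab\iff b<a\ \text{ or }\ f_n(\sigma_b)\not\models s.\tag{1}$$

Each of the finitely many basic formulas in $x_0,\ldots,x_b$ now has a truth value. Form $\sigma_{b+1}$ by appending to $\sigma_b$, in lexicographic order, the true ones not yet listed. These include $x_b=x_b$, so the extension is proper.

The union $e$ of the $\sigma_b$ is an environment for $S_n$. Let $K=\{S_n:n\in\mathbb N\}$.

LEMMA a. The learner $f_n$ does not AE converge on $e$.

By (1),

$$S_n\models s\iff\text{there is an }a\text{ such that }f_n(\sigma_b)\not\models s\text{ for all }b\ge a.\tag{2}$$

So if $s$ is true in $S_n$, then $f_n(\sigma_b)$ fails to entail it for all large $b$. If $s$ is false in $S_n$, then $f_n(\sigma_b)$ entails it for infinitely many $b$. Either way, $f_n$ is wrong about $s$ on infinitely many initial segments of $e$. Q.E.D.

LEMMA b. Some learner EA identifies $K$.

For $\sigma\in SEQ$, let $c(\sigma)$ be the greatest size of a set $X$ of variables such that $\sigma$ contains $Pv$ for every $v\in X$ and contains $v\ne w$ for all distinct $v,w\in X$. Define
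$$g(\sigma)=\begin{cases}\{s\}&\text{if }S_{c(\sigma)}\models s,\\ \varnothing&\text{otherwise.}\end{cases}$$

Let $d$ be any environment for $S_n$, with assignment $h$. Any set $X$ as above for $d_m$ is mapped by $h$ one-to-one into the extension of $P$, so $c(d_m)\le n$. Since $h$ is onto, some $n$ variables denote the $n$ members of that extension, and the finitely many formulas required of these variables all eventually appear in $d$. Hence $c(d_m)=n$ for all large $m$. As $s$ is not logically valid, for these $m$ we have $g(d_m)\models s$ if and only if $S_n\models s$. Q.E.D.

The two lemmas prove the theorem. Q.E.D.

COROLLARY 1. The inclusions $[EAe]\subseteq[EA]$ and $[AEe]\subseteq[AE]$ are proper.

*Proof.* EA convergence implies AE convergence, so a problem in $[EA]-[AEe]$ witnesses both claims. Q.E.D.

## 4. Variations on the Construction

The proof is complete, but Kelly and Glymour's example has two features that their theorem does not mention: a larger hypothesis language, and evidence generated by a single program. Both can be retained, and the class of defeated learners can be enlarged.

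### 4.1. The Hypothesis Language

Lemma a holds for any language $L$ in this vocabulary that contains $s$. Lemma b holds provided that, for each $n$, the set $T_n$ of $L$-sentences true in $S_n$ is recursively axiomatizable. Take $g(\sigma)=T_{c(\sigma)}$, and note that $T_n$ entails a sentence of $L$ exactly when that sentence is true in $S_n$.

Kelly and Glymour's language consists of $s$, its negation, and the sentences "exactly $k$ things are $P$." For this language each $T_n$ has two members, so the proof applies.

### 4.2. The Generation of Evidence

Clause (1) asks a question about entailment, so $S_n$ need not be computable. A time bound removes this feature.

PROPOSITION 1. There is a problem $\langle\{S_n:n\in\mathbb N\},\{s\}\rangle$ in $[EA]-[AEe]$ such that one program, given $n$, generates an environment for $S_n$.

*Proof.* Consider the pairs $(n,\sigma)$ such that the $n$th program halts on $\sigma$ with an index of a theory entailing $s$. By the completeness of first-order logic, these pairs form a recursively enumerable set. Let $M$ be a machine that halts on exactly these pairs. Build $S_n$ as before, replacing (1) by

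$$Rab\iff\text{there is no }m\text{ with }a\le m\le b\text{ such that }M\text{ halts on }(n,\sigma_m)\text{ within }b\text{ steps.}$$

The right side is decidable from $n,a,b,\sigma_0,\ldots,\sigma_b$, so the environment is computable uniformly in $n$. A number $a$ satisfies $Rab$ for every $b$ just in case $M$ halts on no $(n,\sigma_m)$ with $m\ge a$. Thus (2), and with it Lemma a, holds whenever the $n$th program computes a learner $f_n$. The proof of Lemma b is unchanged. Q.E.D.

### 4.3. Stronger Learners

Theorem 1 applies to any countable list of learners. The list may contain all learners computable from a fixed oracle, for example, or all arithmetically definable learners.

### 4.4. Summary

Every learner fails in some world, and that world can be given any numerical label we like. Countably many learners can therefore be defeated in worlds with distinct labels, and a further learner succeeds in all of these worlds by reading the label.
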